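# Conditionally Tight Sample Bounds for Efficient Bilinear Hotspot Detection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lithographic imaging has low-rank structure, and bilinear hotspot detectors try to use such structure to learn from few labeled clips. However, their analyses do not show that a fast algorithm can realize this saving. In this paper, we study the question for arbitrary layout distributions. A clip has $d$ binary pixels, and its label thresholds the intensity of $r$ unknown coherent modes with relative margin $\gamma$. With unlimited computation, $d\min\{r,\gamma^{-2}\}$ examples are necessary and sufficient, up to a logarithm. Assuming the conjectured hardness of detecting a planted noisy sign vector, we prove that the answer in polynomial time is $d\min\{d,\gamma^{-2}\}$, up to a factor $d^{o(1)}$, for every $\gamma$ and every $r\ge1$. Under this assumption, a single mode is essentially as costly to learn as an arbitrary optical system. Under a sparse learning with errors assumption instead, we obtain the bound $d^{2-o(1)}$ for $O(\log d)$ modes and margin $d^{-2}$. Finally, the first assumption implies that efficient learning over a weighted nuclear norm ball of radius $B$, with $d\times d$ features of spectral norm at most one, costs $\min\{B^2,d^2\}$ examples up to a factor $d^{o(1)}$. This holds for all non-decreasing weights that start at one.

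## 1. INTRODUCTION

Labeling a layout clip by lithography simulation is expensive, so a learning based hotspot detector should need few examples. The physics gives reason for optimism. The intensity at an image point is a quadratic form in the mask, and it is well approximated by a sum of a few coherent systems [2]. On $d$ pixels, such a model has about $d$ parameters per mode, while a general quadratic form has about $d^2$.

Several classifiers have been designed to exploit low rank. The paper [3] factorizes the classifier matrix, and the paper [4] penalizes its nuclear norm. Our starting point is the paper [1], which introduces bilinear classifiers to hotspot detection. To control over-fitting, it uses a non-convex weighted nuclear norm with weights $2^{i-1}$. However, its excess risk bound assumes Gaussian features, concerns a global minimizer, and depends on the weights only through the smallest one. For Gaussian features, convex programs already learn low-rank classifiers from nearly linearly many examples [5]. Layouts are not Gaussian, and two questions remain: 1) how many clips does a fast detector need when the layout distribution is arbitrary; 2) can non-convex weights reduce that number?

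Related lower bounds do not answer these questions. The paper [9] proves a gap between statistical and efficient learning for halfspaces over sparse inputs, and we use its idea of testing a learner on random labels. The papers [7, 8] derive gaps for sparse regression from a planted Gaussian problem. The paper [6] gives low-degree evidence that refuting random quadratic systems in $n$ variables needs about $n^2$ equations, and asks how the threshold depends on the solution norm. None of these works treats thresholded intensities or determines their dependence on the margin.

To answer both questions, we hide labels in masks whose distribution appears to be independent of those labels. The resulting lower bounds apply to every polynomial-time learner, whatever features or hypotheses it uses. Our contributions are as follows.

- For $r$ modes and relative margin $\gamma$, the statistical sample complexity is $d\min\{r,\gamma^{-2}\}$, and an efficient detector achieves $d\min\{d,\gamma^{-2}\}$, both up to a logarithm (Theorem 1).
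- Under a planted sign vector assumption, the second bound is optimal up to $d^{o(1)}$ at every margin, even for one real mode (Theorem 2).
- Under a sparse learning with errors (LWE) assumption, $d^{2-o(1)}$ examples are needed for $O(\log d)$ modes at margin $d^{-2}$ (Theorem 3).
- Under the planted sign vector assumption, and for features of bounded spectral norm, non-decreasing weights give no polynomial saving over the ordinary nuclear norm at any radius (Theorem 4).

Section 2 gives the definitions and assumptions. Section 3 constructs the hard patterns, and Section 4 derives the efficient classifier. Section 5 proves the theorems. Section 6 compares the bounds, and Section 7 concludes.

## 2. PRELIMINARIES

We first define the two classes of learning problems and the performance measure. Labels are $y\in\{\pm1\}$, and $d\ge2$.

**Definition 1 (Imaging class).** *Let $1\le r\le d$ and $0<\gamma\le1/2$. A distribution of labeled masks $(\mathbf x,y)$, with $\mathbf x\in\{0,1\}^d$, belongs to $\mathcal P(d,r,\gamma)$ if there are kernels $\mathbf h_1,\dots,\mathbf h_r\in\mathbb C^d$ with $\sum_k\|\mathbf h_k\|^2\le d$ such that, almost surely,*
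$$y\,(I(\mathbf x)-1)\ge\gamma,\qquad I(\mathbf x)=\sum_{k=1}^r|\mathbf h_k^\top\mathbf x|^2. \tag{1}$$

The printing threshold is normalized to one, so $\gamma$ measures the relative change of dose that leaves all labels unchanged.

**Definition 2 (Bilinear class).** *Let $1=w_1\le\dots\le w_d$ and $B\ge1$. Write $\|\mathbf W\|_{w,*}=\sum_iw_i\sigma_i(\mathbf W)$, with the singular values in decreasing order. A distribution of labeled $d\times d$ matrices belongs to $\mathcal B_w(d,B)$ if some $\mathbf W$ with $\|\mathbf W\|_{w,*}\le B$ satisfies $y\langle\mathbf W,\mathbf X\rangle\ge1$ almost surely, and $\|\mathbf X\|\le1$ almost surely.*

**Definition 3 (Error).** *A learner receives $m\ge1$ independent labeled examples and one fresh unlabeled example. Its error is the overall probability that it mislabels the fresh example.*

Here $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\mathbf W,\mathbf X\rangle=\operatorname{tr}(\mathbf W^\top\mathbf X)$. The parameters $r,\gamma,B,w$ may depend on $d$. An *efficient* algorithm runs in randomized polynomial time and may use polynomial advice. Our upper bounds use no advice. As usual in reductions from Gaussian problems, real arithmetic and Gaussian sampling are treated as exact. A probability is *negligible* if it is $n^{-\omega(1)}$.

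The *advantage* of a test is the difference between its acceptance probabilities in the planted and null cases. We call a testing problem *hard* if, for every $\varepsilon>0$, no efficient test with $n^{2-\varepsilon}$ samples has advantage at least $1/2$ for infinitely many $n$.

**Assumption 1 (Planted sign vector).** *The following problem is hard. Null samples are $N(0,\mathbf I_n)$. Planted samples share a uniformly random unit vector $\mathbf u$ and have the form*
$$\mathbf a=s\mathbf u+(\mathbf I_n-\mathbf u\mathbf u^\top)\mathbf g,\qquad \mathbf g\sim N(0,\mathbf I_n), \tag{2}$$
*where $s$ is a uniform sign plus $N(0,n^{-4})$ noise. The signs, noises and vectors $\mathbf g$ are independent.*

This is the problem of detecting a mixture of two Gaussians with unknown covariance. Its quadratic threshold was conjectured in [10], and low-degree lower bounds appear in [10, 11]. Lattice algorithms solve the noiseless problem, but they are known to tolerate only exponentially small noise [12, 13].

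**Assumption 2 (Sparse LWE).** *The following problem is hard for some modulus $n^2\le Q\le n^{O(1)}$ and some distribution $\chi$ on integers of magnitude at most $Q/n^2$. A sample consists of four uniformly random distinct indices $t_1,\dots,t_4\in[n]$ and a value $b\in\mathbb Z_Q$. In the null case, $b$ is uniform. In the planted case,*
$$b=s_{t_1}+s_{t_2}+s_{t_3}+s_{t_4}+e,$$
*with a common uniform secret $\mathbf s\in\mathbb Z_Q^n$ and independent errors $e\sim\chi$.*

Sparse LWE was introduced in [14]. The paper [15] studies the version with unit coefficients and gives low-degree evidence for its hardness. Assumption 2 takes this problem at a polynomially small noise rate, for example $Q=n^3$ and $|e|\le n$.

## 3. LAYOUT PATTERN CONSTRUCTION

In this section, we give two ways to write a chosen label into an intensity without knowing the kernels. In the null case, both produce patterns that are exactly independent of the label.

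### 3.1 One Coherent Mode

A planted sample has $(\mathbf u^\top\mathbf a)^2\approx1$, so rescaling it moves its intensity to either side of the threshold. Rescaling also changes its length, which would reveal the label. We remove this information by rejection sampling, in the spirit of [16]. This works up to the scale $n^{-1/2}$, which is the scale needed for a tight bound.

**Lemma 1.** *Let $n$ be large, $\ell=\ln n$ and $K=\lceil\ell^2\rceil$. An efficient procedure takes a target $\xi$ with $|\xi|\le n^{-1/2}$ and $K$ samples from Assumption 1. It returns a vector $\mathbf z$ with $\|\mathbf z\|^2\le2n$, which is either zero or $\sqrt{1+\xi}$ times one of the samples.*

*(a) In the null case, the law of $\mathbf z$ does not depend on $\xi$.*

*(b) In the planted case, $|(\mathbf u^\top\mathbf z)^2-1-\xi|\le4\ell/n^2$, except with negligible probability.*

*Proof.* Let $S=\{\mathbf z:|\|\mathbf z\|^2-n|\le\sqrt n\}$. Let $\rho$ be the density of $N(0,\mathbf I_n)$ divided by that of $N(0,(1+\xi)\mathbf I_n)$. Then
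$$\ln\rho(\mathbf z)=\frac n2\Big(\ln(1+\xi)-\frac{\xi}{1+\xi}\Big)-\frac{\xi(\|\mathbf z\|^2-n)}{2(1+\xi)}. \tag{3}$$
The bracket lies in $[0,\xi^2/(1+\xi)]$. For $n\ge16$, the first term therefore lies in $[0,2/3]$, and on $S$ the second has magnitude at most $2/3$. Hence $1/2\le\rho\le4$ on $S$.

For each sample $\mathbf a$, form $\mathbf z=\sqrt{1+\xi}\,\mathbf a$ and accept it with probability $\mathbf 1_S(\mathbf z)\rho(\mathbf z)/4$. Return the first accepted vector, or zero if there is none.

In the null case, the sub-probability density of an accepted vector is $\mathbf 1_S/4$ times the standard Gaussian density. This does not involve $\xi$, which proves (a).

In the planted case, $\|\mathbf a\|^2$ is $s^2$ plus a chi-squared variable with $n-1$ degrees of freedom. The event $\mathbf z\in S$ asks it to lie in an interval of length at least $\sqrt n$ inside $[n-3\sqrt n,n+3\sqrt n]$. By the central limit theorem, each trial is accepted with probability bounded below by a positive constant. Thus all $K$ trials fail with negligible probability. By the Gaussian tail bound, all trials also have $\big||s|-1\big|\le\ell/n^2$, except with negligible probability. Since $(\mathbf u^\top\mathbf z)^2=(1+\xi)s^2$, part (b) follows. □

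We then turn $\mathbf z$ into a binary mask. Let $L=\lceil3\log_2n\rceil$. Use $2Ln$ pixels $(t,l,\pm)$, with $t\in[n]$ and $l\in[L]$, and give them the kernel values $\pm\sqrt{2n}\,2^{-l}u_t$. For each $t$, open the pixels that spell the sign and the first $L$ binary digits of $z_t/\sqrt{2n}$. The mask $\mathbf x$ depends only on $\mathbf z$. Each coordinate is rounded by at most $\sqrt{2n}\,2^{-L}$, so
$$|\mathbf h^\top\mathbf x-\mathbf u^\top\mathbf z|\le2/n^2,\qquad \|\mathbf h\|^2\le4n/3. \tag{4}$$

### 3.2 Logarithmically Many Interfering Modes

An LWE equation can be written as a cancellation between two interference terms. Let $\zeta_t=e^{2\pi\mathrm i s_t/Q}$ and $\Omega=\{\pm2^{-l},\pm\mathrm i2^{-l}:l\in[L]\}$, with $L$ as above. By binary expansion, every $e^{\mathrm i\psi}$ is within $2/n^3$ of the sum of a subset $\Omega(\psi)\subseteq\Omega$.

A *cell* has pixels $t\in[n]$ with kernel values $\bar\zeta_t$, and pixels $(t,\omega)\in[n]\times\Omega$ with kernel values $\omega\zeta_t$. Its kernel has squared norm at most $7n/3$. Opening pixel $t'$ and the pixels $(t,\omega)$ with $\omega\in\Omega(\psi)$ gives intensity
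$$2+2\operatorname{Re}(e^{\mathrm i\psi}\zeta_t\zeta_{t'})+O(n^{-3}).$$

We encode a tuple $(t_1,\dots,t_4,b')$ in two disjoint cells, each with its own mode. The first uses $(t,t',\psi)=(t_1,t_2,0)$, and the second uses $(t_3,t_4,\pi-2\pi b'/Q)$. The mask depends only on the tuple. Suppose that $b'=b+\mu$ for a planted value $b$, and put $\theta=2\pi(s_{t_1}+s_{t_2})/Q$. Since $|e|\le Q/n^2$, the two intensities sum to
$$4+2\big[\cos\theta-\cos(\theta+2\pi\mu/Q)\big]+O(n^{-2}). \tag{5}$$

The shift $\mu$ controls the size of the bracket, but the bracket always has mean zero. Choosing $\mu$ after seeing $\theta$ would fix its sign, but Assumption 2 does not cover shifts that depend on the secret. We therefore use several independent secrets and let each shift depend only on the earlier ones. The shifts act as stakes in a fair game, as in the classical doubling strategy.

**Lemma 2.** *Let $\Lambda\ge1$, $Q\ge16\pi\Lambda$ and $y\in\{\pm1\}$. Let $\theta_1,\dots,\theta_R$ be independent and uniform on $(2\pi/Q)\mathbb Z_Q$. Starting from $D_0=1$, set*
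$$\mu_j=\begin{cases}\lfloor QD_{j-1}/(2\pi\Lambda)\rfloor,&1/4<D_{j-1}\le\Lambda,\\0,&\text{otherwise},\end{cases}$$
$$G_j=\Lambda\big[\cos\theta_j-\cos(\theta_j+2\pi\mu_j/Q)\big],\qquad D_j=D_{j-1}-yG_j. \tag{6}$$
*Then $y\sum_jG_j\ge3/4$, except with probability at most $1/\Lambda+2e^{-R/240}$.*

*Proof.* Call $D$ active if $1/4<D\le\Lambda$. An inactive value never changes. If $D=D_{j-1}$ is active, then $\nu=2\pi\mu_j/Q$ lies in $[D/(2\Lambda),D/\Lambda]$, and
$$G_j=A\sin(\theta_j+\nu/2),\qquad A=2\Lambda\sin(\nu/2)\in[0.45D,\,D].$$
Given the past, $v=yG_j/D$ thus satisfies $|v|\le1$, $\mathbb Ev=0$ and $\mathbb Ev^2\ge1/10$. In particular, $D_j$ is a non-negative martingale. By the maximal inequality, it ever exceeds $\Lambda$ with probability at most $1/\Lambda$.

Taylor's theorem gives $\sqrt{1-v}\le1-v/2-v^2/24$ on $[-1,1]$. So $Z_j=\sqrt{D_j}\,\mathbf 1\{D_j\text{ is active}\}$ satisfies $\mathbb EZ_j\le(1-1/240)\,\mathbb EZ_{j-1}$. An active $D_R$ has $Z_R>1/2$, and this occurs with probability at most $2e^{-R/240}$.

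Outside these two events, $y\sum_jG_j=1-D_R\ge3/4$. □

## 4. BILINEAR CLASSIFIER

In this section, we give the efficient detector that our lower bound will match.

### 4.1 Model

The intensity in Eq. (1) is $\mathbf x^\top\mathbf T\mathbf x$, where $\mathbf T=\operatorname{Re}\sum_k\mathbf h_k\mathbf h_k^*$ is positive semidefinite and has trace at most $d$. The detector keeps the positivity and ignores the rank. It stores a positive definite matrix $\mathbf A$ and estimates the intensity by $\mathbf x^\top\mathbf A^{-1}\mathbf x$.

### 4.2 Solver

We use a rank-one update and the log-determinant potential, both familiar from metric learning [17].

**Algorithm 1** Online intensity detector

1. Initialize $\mathbf A=\mathbf I_d$ and $\beta=\gamma/4$.
2. Given $\mathbf x$, predict $+1$ if $\mathbf x^\top\mathbf A^{-1}\mathbf x>1$, and $-1$ otherwise.
3. If the prediction differs from $y$, replace $\mathbf A$ by $\mathbf A-\beta y\,\mathbf x\mathbf x^\top$. Return to step 2.

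**Lemma 3.** *On any sequence of masks that satisfies Eq. (1) for fixed kernels as in Definition 1, Algorithm 1 makes at most $16d\gamma^{-2}\ln(4d/\gamma)$ mistakes.*

*Proof.* Let $\mathbf T'=\mathbf T+\frac{\gamma}{2d}\mathbf I_d$ and
$$\Phi(\mathbf A)=\operatorname{tr}(\mathbf T'\mathbf A)-\ln\det(\mathbf T'\mathbf A)-d.$$
Then $\Phi\ge0$ on positive definite matrices, and $\Phi(\mathbf I_d)\le d\ln(4d/\gamma)$. With $q=\mathbf x^\top\mathbf A^{-1}\mathbf x$, an update changes $\Phi$ by
$$-\beta y\,\mathbf x^\top\mathbf T'\mathbf x-\ln(1-\beta yq). \tag{7}$$

For a mistake with $y=-1$, we have $q>1$ and $\mathbf x^\top\mathbf T'\mathbf x\le1-\gamma/2$. The change is at most $\beta(1-\gamma/2)-\beta+\beta^2/2=-3\gamma^2/32$.

For a mistake with $y=+1$, we have $q\le1$, so $\mathbf A$ stays positive definite. The change is at most $-\beta(1+\gamma)+\beta+\beta^2=-3\gamma^2/16$.

Every mistake thus lowers $\Phi$ by at least $\gamma^2/16$. □

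## 5. THEORETICAL JUSTIFICATIONS

We first prove the unconditional bounds, using two standard facts. A consistent classifier from a class of VC dimension $V$ has error at most $1/4$ after $O(V)$ examples [20]. Signs of a polynomial of degree at most two in $p$ real parameters have VC dimension $O(p)$ [19].

**Theorem 1.** *Consider learning $\mathcal P(d,r,\gamma)$ to error $1/4$.*

*(a) An efficient learner needs only $O\big(d\min\{d,\gamma^{-2}\ln(4d/\gamma)\}\big)$ examples.*

*(b) Without a time limit, $O\big(d\min\{r,\gamma^{-2}\ln(4d/\gamma)\}\big)$ examples suffice, and $\Omega\big(d\min\{r,\gamma^{-2}\}\big)$ are necessary.*

*Proof.* Run Algorithm 1 on the first $j$ examples, with $j$ uniform in $\{0,\dots,m\}$, and then predict. The error equals the expected number of mistakes on $m+1$ examples divided by $m+1$. Lemma 3 gives the bounds involving $\gamma$. Alternatively, linear programming finds a consistent affine classifier on the features $\mathbf x\mathbf x^\top$, which needs $O(d^2)$ examples. Without a time limit, we can fit the $2rd$ real kernel parameters, which needs $O(rd)$ examples.

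For the lower bound, let $k=\min\{r,\lfloor\gamma^{-2}\rfloor,\lfloor d/2\rfloor\}$, and describe $k$ real kernels by one vector in $\mathbb R^k$ per pixel. Give pixel $a\le k$ the vector $\mathbf e_a/\sqrt2$. Give pixel $t>k$ the vector $\mathbf v_t/\sqrt{2k}$, where $\mathbf v_t\in\{\pm1\}^k$ is arbitrary. The mask that opens $a$ and $t$ has intensity $1+v_{t,a}/\sqrt k$. These $k(d-k)$ masks can therefore receive any labels with margin $\gamma$. Take the uniform distribution on them and average over random labels. Every learner then has error at least
$$\frac12\Big(1-\frac{m}{k(d-k)}\Big). \tag{8}$$
This proves the lower bound. □

Before proving the computational bounds, we show how a learner becomes a test. A *pool* is a random list of $M$ labeled examples. The *prediction test* draws independent uniform indices $i_0,\dots,i_m$. It trains the learner on examples $i_1,\dots,i_m$, and accepts if the learner labels example $i_0$ correctly. We allow the pool to depend on $i_0$, but not on the other indices.

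**Lemma 4.** *Let $0<\eta<1/2$ and $M\ge2m/\eta$. Suppose that a learner has error at most $1/2-\eta$ on every distribution in a class.*

*(a) If the pool is independent of $i_0$, and the uniform distribution on it belongs to the class with probability at least $1-\eta/4$, then the test accepts with probability at least $1/2+3\eta/4$.*

*(b) If the label $y_{i_0}$ is uniform given $i_0$, all unlabeled examples and all other labels, then the test accepts with probability at most $1/2+\eta/4$.*

*Proof.* In (a), the probability is at least $(1-\eta/4)(1/2+\eta)$. In (b), the prediction is correct with probability $1/2$ unless $i_0$ is also a training index. That event has probability at most $m/M$. □

**Lemma 5.** *Fix $\varepsilon>0$ and one of the two assumptions. If an efficient test with $n^{2-\varepsilon}$ samples has advantage $\Delta\ge1/\ln^2n$ for infinitely many $n$, then that assumption is false.*

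*Proof.* Take $\lceil8/\Delta^2\rceil$ batches of samples. For Assumption 1, rotate each batch by an independent uniform orthogonal matrix. For Assumption 2, draw an independent uniform $\mathbf s'$ for each batch and add $\sum_ks'_{t_k}$ to each value $b$. Planted batches become independent planted instances, and null batches remain null.

Run the test on every batch, and threshold its acceptance frequency halfway between the two means. By Chebyshev's inequality, each type of error has probability at most $1/8$. For large $n$, this uses at most $n^{2-\varepsilon/2}$ samples. □

We can now prove the main theorem. Since $\mathcal P(d,1,\gamma)\subseteq\mathcal P(d,r,\gamma)$, it matches Theorem 1(a) for every $r$.

**Theorem 2.** *Suppose that Assumption 1 holds. Fix $\varepsilon,\eta\in(0,1/2)$, and let $\gamma=\gamma(d)\in(0,1/2]$. For all large $d$, every efficient learner with*
$$m\le d^{1-\varepsilon}\min\{d,\gamma^{-2}\}$$
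*examples has error greater than $1/2-\eta$ on some distribution in $\mathcal P(d,1,\gamma)$. The kernel can be taken real.*

*Proof.* Let $g=\min\{d,\gamma^{-2}\}$. If $g\le d^{\varepsilon/2}$, then Eq. (8) with $k=1$ proves the claim. So suppose that a learner has error at most $1/2-\eta$ on all the distributions with one real kernel, for infinitely many $d$ with $g>d^{\varepsilon/2}$. Set
$$n=\lfloor g/\ln^2d\rfloor,\qquad J=\lfloor d/(2Ln)\rfloor,\qquad M_0=\lceil2m/(\eta J)\rceil,$$
with $L$ as in Section 3.1. For large $d$, we have $d^{\varepsilon/3}\le n\le d$, $J\ge d/(4Ln)$ and $\gamma\le1/(2\sqrt n)$. Consequently $M_0\le n^{2-\varepsilon+o(1)}$, and time polynomial in $d$ is polynomial in $n$.

Split the pixels into $J$ blocks of size $2Ln$, leaving any remainder closed. For each block, draw $M_0$ independent uniform labels. For each label $y$, apply Lemma 1 to fresh samples with target $\xi=y/\sqrt n$, and write the result as a mask supported on that block. This gives a pool of size $JM_0\ge2m/\eta$.

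Our test first draws $i_0$. It uses its input samples for the block that contains $i_0$. For every other block, it generates planted samples with a new independent direction. It then completes the prediction test.

If the input is planted, the blocks are independent and identically distributed, so the pool is independent of $i_0$. Concatenate their kernels into one real kernel $\mathbf h$. By Eq. (4), $\|\mathbf h\|^2\le4nJ/3\le d$. Each mask meets only one block. By Lemma 1(b) and Eq. (4), except with negligible probability, all examples satisfy
$$|\mathbf h^\top\mathbf x|^2=1+y/\sqrt n+O(\ell/n^2). \tag{9}$$
The margin is at least $1/(2\sqrt n)\ge\gamma$, so Lemma 4(a) applies.

If the input is null, Lemma 1(a) shows that the labels of the selected block are independent of all masks. Lemma 4(b) applies.

The test therefore has advantage at least $\eta/2$. It uses $KM_0\le n^{2-\varepsilon/2}$ input samples, which contradicts Assumption 1 by Lemma 5. □

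The quadratic bound also follows from the cryptographic assumption, with more modes and a smaller margin.

**Theorem 3.** *Suppose that Assumption 2 holds, and fix $\varepsilon,\eta\in(0,1/2)$. For all large $d$, every efficient learner with $m\le d^{2-\varepsilon}$ examples has error greater than $1/2-\eta$ on some distribution in $\mathcal P(d,\lceil1000\ln d\rceil,d^{-2})$.*

*Proof.* Suppose that a learner violates the claim for infinitely many $d$. Set
$$n=\lfloor d/\ln^3d\rfloor,\quad R=\lceil480\ln d\rceil,\quad M=\lceil2m/\eta\rceil,\quad\Lambda=8M/\eta.$$
For large $d$, we have $M\le\Lambda\le n^{2-\varepsilon/2}$ and $Q\ge16\pi\Lambda$.

Draw $M$ independent uniform labels. For each round $j\in[R]$, draw an independent secret and $M$ planted equations, one for each example. For a fixed example, the angles $\theta_1,\dots,\theta_R$ of Eq. (5) are independent and uniform. Add to its $j$-th value $b$ the shift $\mu_j$ of Lemma 2, and encode the shifted tuple in the two cells reserved for round $j$.

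Divide all $2R$ kernels by $\sqrt{4R}$. They occupy $2Rn(1+4L)\le d$ pixels and have total squared norm at most $7n/6\le d$. Summing Eq. (5) over the rounds gives
$$2R\Lambda\,(I(\mathbf x)-1)=\sum_jG_j+O(R\Lambda/n^2)=\sum_jG_j+o(1). \tag{10}$$
By Lemma 2, all examples have margin at least $1/(4R\Lambda)\ge d^{-2}$, except with probability $M(1/\Lambda+2/d^2)\le\eta/4$. So Lemma 4(a) applies to this pool.

Let $H_j$ be the pool in which rounds $1,\dots,j$ are generated as above, and all later rounds use null tuples. Then $H_R$ is the pool just analyzed, and Lemma 4(b) applies to $H_0$. For some $j$, the acceptance probabilities on $H_j$ and $H_{j-1}$ differ by at least $\eta/(2R)$.

Given $M$ input tuples, generate the labels and the rounds before $j$. These determine all shifts for round $j$. Add the shifts to the input values, use the results as round $j$, and fill the later rounds with null tuples. A planted input gives $H_j$. A null input gives $H_{j-1}$, because a shifted uniform value is uniform and independent of the shift.

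The labels, the shifts and the other rounds have polynomial size and are independent of the input. By averaging, we can fix them as advice, together with the table of sets $\Omega(\psi)$. The test is then efficient and has advantage at least $\eta/(2R)\ge1/\ln^2n$. This contradicts Assumption 2 by Lemma 5. □

Finally, we return to the weighted nuclear norm of [1]. A single matrix $\mathbf z\mathbf z^\top$ has too large a spectral norm to give a tight bound. We therefore mix $n$ such matrices by a Hadamard transform.

**Theorem 4.** *Consider the class $\mathcal B_w(d,B)$.*

*(a) For $w_i=2^{i-1}$, a learner without a time limit reaches error $1/4$ with $O(d\ln(2B))$ examples.*

*(b) For all weights in Definition 2, an efficient learner reaches error $1/4$ with $O(\min\{B^2\ln(2d),d^2\})$ examples.*

*(c) Suppose that Assumption 1 holds, and fix $\varepsilon,\eta\in(0,1/2)$. For all such weights and all large $d$, every efficient learner with $m\le d^{-\varepsilon}\min\{B^2,d^2\}$ examples has error greater than $1/2-\eta$ on some distribution in the class. The target can be taken to have rank one.*

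*Proof.* (a) Let $k=\lceil\log_2(2B)\rceil$. Truncating $\mathbf W$ to rank $k$ changes each score by at most $\sum_{i>k}\sigma_i\le2^{-k}B\le1/2$. Thus a classifier of rank at most $k$ is always correct, and these classifiers have VC dimension $O(kd)$.

(b) The nuclear norm ball of radius $B$ contains $\mathbf W$. Minimize the empirical hinge loss over this convex set, to accuracy $1/8$. For independent uniform signs $\tau_i$, we have $\mathbb E\|\sum_i\tau_i\mathbf X_i\|\le\sqrt{2m\ln(2d)}$ [21]. Symmetrization and contraction [20] then bound the error by $1/8+2B\sqrt{2\ln(2d)/m}$. Linear programming on the vectorized features gives the bound $O(d^2)$.

(c) Suppose that a learner violates the claim for infinitely many $d$. Let $n$ be the largest power of two not exceeding $\min\{d,B/(2\ln^4d)\}$. Since $m\ge1$, we have $d^{\varepsilon/3}\le n\le d$ for large $d$, and $m\le n^{2-\varepsilon+o(1)}$. Let $\mathbf H$ be the symmetric orthogonal Hadamard matrix of order $n$, whose entries are $\pm n^{-1/2}$.

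Build a pool from $\lceil2m/(\eta n)\rceil$ groups of $n$ examples. For each group, draw uniform labels $\mathbf y\in\{\pm1\}^n$ and set
$$\boldsymbol\xi=\mathbf H\mathbf y/(\ell\sqrt n).$$
By Hoeffding's inequality, $\|\boldsymbol\xi\|_\infty\le n^{-1/2}$ except with negligible probability. If this fails, use $\boldsymbol\xi=0$. Apply Lemma 1 to fresh input samples to obtain $\mathbf z_j$ with target $\xi_j$, and define
$$\mathbf X_i=\frac1{\ell^3\sqrt n}\sum_{j=1}^nH_{ij}\big(\mathbf z_j\mathbf z_j^\top-\mathbf I_n\big), \tag{11}$$
padded with zeros to size $d\times d$.

In the null case, the matrices are independent of the labels by Lemma 1(a). Lemma 4(b) applies.

In the planted case, the following bounds hold for all groups except with negligible probability. The $nK$ samples of a group form a matrix $\mathbf u\mathbf s^\top+(\mathbf I_n-\mathbf u\mathbf u^\top)\mathbf G$, where $\|\mathbf s\|\le2\sqrt{nK}$ and the Gaussian matrix has $\|\mathbf G\|\le3\sqrt{nK}$. The matrix with columns $\mathbf z_j$ therefore has squared norm at most $32nK$. Hence
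$$\|\mathbf X_i\|\le(32K+1)/\ell^3\le1.$$
Take $\mathbf W=2n\ell^4\mathbf u\mathbf u^\top$, so that $\|\mathbf W\|_{w,*}=2n\ell^4\le B$. By Lemma 1(b) and $\mathbf H^2=\mathbf I_n$,
$$\langle\mathbf W,\mathbf X_i\rangle=2\ell\sqrt n\sum_jH_{ij}\big(\xi_j+O(\ell/n^2)\big)=2y_i+O(\ell^2/n). \tag{12}$$
So Lemma 4(a) applies.

The prediction test has advantage at least $\eta/2$ and uses at most $n^{2-\varepsilon/2}$ samples. This contradicts Assumption 1 by Lemma 5. □

## 6. COMPARISONS

### 6.1 Comparison with Unlimited Computation

Table 1 collects the bounds. In the imaging model, the efficient sample complexity is the statistical one with $r$ replaced by $d$. A larger dose margin reduces the cost for a fast learner, while a smaller number of modes gives no polynomial reduction.

**Table 1:** Sample complexity up to factors $d^{o(1)}$, for $B\le d^{O(1)}$. The lower bounds in the last column use Assumption 1.

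| Class | Unlimited computation | Polynomial time |
|---|---|---|
| One mode, margin $\gamma$ | $d$ | $\min\{d/\gamma^2,d^2\}$ |
| $r$ modes, margin $\gamma$ | $\min\{d/\gamma^2,rd\}$ | $\min\{d/\gamma^2,d^2\}$ |
| Weights $2^{i-1}$, radius $B$ | at most $\min\{B^2,d\}$ | $\min\{B^2,d^2\}$ |

### 6.2 Comparison with Earlier Bounds

For the weights used in [1], the excess risk bound of that paper is the same as for the ordinary nuclear norm. Theorem 4 shows what happens without Gaussian features. For polynomially bounded $B$, the weights reduce the statistical cost to nearly linear in $d$. Under Assumption 1, no efficient solver can turn this into a polynomial saving over the convex methods in Theorem 4(b).

A statistical rate of order $d/\gamma^2$ is known for learning bounded quantum measurements [18]. Theorem 2 shows that this rate is also the computational limit at rank one, where $O(d)$ examples contain enough information. With one real kernel, the negative region $|\mathbf h^\top\mathbf x|\le1$ is an intersection of two parallel halfspaces. Under Assumption 1, Theorems 1 and 2 thus also give the tight exponent two for efficiently learning such intersections on the Boolean cube.

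Our bounds are asymptotic and concern the worst layout distribution. We threshold one image point, allow arbitrary kernels, and impose no design rules on the masks. The results therefore do not conflict with the benchmark accuracy reported in [1].

## 7. CONCLUSION

Under the planted sign vector assumption, we determined how many examples efficient hotspot detection needs in the thresholded imaging model, up to a factor $d^{o(1)}$, for every margin and every number of modes. The same assumption settles the efficient sample complexity of weighted nuclear norm classification with features of bounded spectral norm. In both cases, a polynomial saving from low rank would have to rely on further properties of the data. From sparse LWE we obtained the quadratic bound only for logarithmically many modes and margin $d^{-2}$. It remains open whether that assumption also yields the single-mode bound or the full dependence on the margin.

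## 8. REFERENCES

[1] H. Zhang, F. Zhu, H. Li, E. F. Y. Young, and B. Yu. Bilinear lithography hotspot detection. In *ISPD*, 2017.

[2] Y. C. Pati and T. Kailath. Phase-shifting masks for microlithography: automated design and mask requirements. *Journal of the Optical Society of America A*, 11(9), 1994.

[3] H. Pirsiavash, D. Ramanan, and C. Fowlkes. Bilinear classifiers for visual recognition. In *NIPS*, 2009.

[4] L. Luo, Y. Xie, Z. Zhang, and W.-J. Li. Support matrix machines. In *ICML*, 2015.

[5] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Transactions on Information Theory*, 59(1), 2013.

[6] J.-T. Hsieh and P. K. Kothari. Algorithmic thresholds for refuting random polynomial systems. In *SODA*, 2022.

[7] R.-D. Buhai, J. Ding, and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. In *COLT*, 2024.

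[8] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *COLT*, 2024.

[9] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[10] D. Davis, M. Díaz, and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602, 2021.

[11] C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

[12] I. Zadik, M. J. Song, A. S. Wein, and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. In *COLT*, 2022.

[13] I. Diakonikolas and D. M. Kane. Non-Gaussian component analysis via lattice basis reduction. In *COLT*, 2022.

[14] A. Jain, H. Lin, and S. Saha. A systematic study of sparse LWE. In *CRYPTO*, 2024.

[15] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.

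[16] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

[17] J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *ICML*, 2007.

[18] H.-C. Cheng, M.-H. Hsieh, and P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Information and Computation*, 16, 2016.

[19] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[20] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[21] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.
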